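# The Exact Complexity of Verifying Variational Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers built from variational quantum circuits (VQCs) can change their prediction under small perturbations of the input. Assolini, Marzari, Mastroeni and Di Pierro formalized the problem of certifying that this does not happen and proved it NP-hard. We determine its complexity. Over real perturbations, the problem is complete for $\forall\mathbb R^\Sigma$, the universal theory of the reals with summation, even if every feature is encoded by a single rotation. On one qubit, and on logarithmically many, it is $\forall\mathbb R$-complete. If a classification margin is promised, the general problem is $\mathsf{coNP}^{\mathsf{PP}}$-complete or $\mathsf{coQCMA}$-complete, according to the size of the margin, and the one-qubit problem is $\mathsf{coNP}$-complete. The lower bounds hold for every fixed perturbation radius. The upper bounds allow rational rotation angles, although these produce transcendental amplitudes.

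## 1 Introduction

Variational quantum circuits are a standard model for supervised learning on quantum hardware. Classical features are loaded as rotation angles, a trained circuit is applied, and the most likely measurement outcome is taken as the class. As with neural networks, a small change in the features may change the class, so one would like to certify that the class is constant around a given input.

Assolini et al. [1] gave a language for VQCs, defined the robustness verification problem RVVQC, and proved it NP-hard by compiling a 3-SAT formula into a reversible circuit on linearly many qubits. They give no complexity upper bound, and they restrict inputs to finite precision in order to make the problem decidable.

For ReLU networks the corresponding problem is coNP-complete [2], so NP-hardness does not distinguish the two models. It also does not say whether the difficulty comes from the number of qubits, from the continuity of the inputs, or from nearly tied class probabilities. We separate these three effects and give matching upper and lower bounds.

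*Contributions and Structure.* After the background in Section 2, Section 3 states the main theorem, a **classification of the complexity of RVVQC** by width and margin. Section 4 proves the **upper bounds**, including decidability in polynomial space over real inputs. Section 5 puts sentences about the reals into a form that tolerates errors. Section 6 proves **hardness for circuits that encode each feature once**, and Section 7 proves **hardness for a single qubit**. Section 8 identifies a **polynomial-time case**.

## 2 Background

### 2.1 Variational Quantum Circuits

We use the language of [1] and write $\iota$ for the imaginary unit. A VQC with features $x_1,\dots,x_n$ is a sequence of gates applied to $|0\cdots0\rangle$ and followed by a measurement. The gates are the encoding rotations $\mathtt{Rx}[x_i],\mathtt{Ry}[x_i],\mathtt{Rz}[x_i]$, the rotations $\mathtt{Rx}_w,\mathtt{Ry}_w,\mathtt{Rz}_w$ by a constant weight $w$, and $\mathtt{CX}$. A feature may occur several times.

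An *angle* is a number $r+k\pi/4$, with $r\in\mathbb Q$ and $k\in\mathbb Z$ written in binary. All weights are angles. This covers decimal weights obtained by training. It also gives the $\mathtt H$, $\mathtt X$, $\mathtt T$, Toffoli and controlled-$\mathtt H$ gates exactly, up to a global phase.

A VQC is *narrow* if its number of qubits is at most a fixed multiple of the logarithm of its size. It is *angle-encoded* if it begins by applying $\mathtt{Ry}[x_i]$ to qubit $i$, for $i=1,\dots,n$, and has no other encoding gate. It may have further qubits.

Changing one rotation angle by $\Delta$ changes the circuit unitary by at most $|\Delta|/2$ in operator norm. Hence it changes the expectation of an observable of norm at most one by at most $|\Delta|$. Expectations are $2\pi$-periodic in each feature.

### 2.2 The Theory of the Reals in a Nutshell

A *term* is a formula built from real variables, the constants $-1,0,\frac12,1$, the operations $+$ and $\times$, and summations $\sum_{e=0}^1$. A summation variable $e$ may be used as a leaf. An existential sentence asserts that some real values satisfy a Boolean combination of equalities and inequalities between terms.

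The problems that reduce to the truth of such sentences form the class $\exists\mathbb R^\Sigma$ of Bläser, Dörfler, Liśkiewicz and van der Zander [3], who prove $\exists\mathbb R^\Sigma\subseteq\mathsf{PSPACE}$. (The constants $-1$ and $\frac12$ are definable, so they do not affect the class.) Without summations one obtains $\exists\mathbb R$. The complementary classes are $\forall\mathbb R^\Sigma$ and $\forall\mathbb R$. All reductions are polynomial-time many-one reductions.

By induction, a term of size $s$ denotes a polynomial of degree at most $s$ whose coefficients lie in $2^{-s}\mathbb Z$ and have absolute sum at most $2^s$. It is therefore $4^s$-Lipschitz on $[-1,1]^n$ for the maximum norm. With these bounds, standard results give a polynomial $p$ with the following properties.

* **(F1)** [4] If a term of size at most $s$ has a real zero, it has one with all coordinates at most $2^{2^{p(s)}}$ in absolute value.
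* **(F2)** [5, Theorem 1] If a term of size at most $s$ is positive on $[-1,1]^n$, it is at least $2^{-2^{p(s)}}$ there.
* **(F3)** [6] An existential formula of size at most $s$ with one free variable is equivalent to a Boolean combination of sign conditions on integer polynomials whose degrees and coefficient bit lengths are at most $2^{p(s)}$.

Two more facts are needed to handle rational angles.

* **(F4)** [7, Theorem 6] There is a constant $C$ such that $|P(e^\iota)|\ge\exp(-Cd^2(\log L+d))$ for every nonzero integer polynomial $P$ of degree at most $d$ whose coefficients have absolute sum at most $L$.
* **(F5)** For $\Re k>0$, let $a_0=1$, $b_0=k$, $a_{j+1}=(a_j+b_j)/2$ and $b_{j+1}=\sqrt{a_j}\sqrt{b_j}$, with principal roots. The common limit $M(k)$ satisfies $\pi/(2M(k))=\log(4/k)+O(|k|)$ as $k\to0$. This is Gauss's formula for the arithmetic-geometric mean combined with the logarithmic expansion of the complete elliptic integral [8, (19.8.5), (19.12.1)], continued analytically in $k$.

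## 3 Robustness Verification of VQC Classifiers

Given a VQC and a tuple of observed qubits, let $p_b(x)$ be the probability of observing the string $b$ on input $x$. The *margin* of a label $b$ is
$$\mu(x)=p_b(x)-\max_{b'\ne b}p_{b'}(x).$$

**Definition 3.1.** An instance of RVVQC consists of a VQC, its observed qubits, a label $b$, a vector of angles $\sigma$, and a radius $\epsilon\in\mathbb Q_{>0}\cup\{\infty\}$. Put
$$\mu^*=\min\{\mu(x):x\in\mathbb R^n,\ \|x-\sigma\|_\infty\le\epsilon\}.$$
The instance is *robust* if $\mu^*>0$.

In Fine-RVVQC, a rational $\gamma\in(0,1)$ is also given in binary, with the promise $|\mu^*|\ge\gamma$. Coarse-RVVQC is the same problem with $\lceil1/\gamma\rceil$ added to the input size.

**Theorem 3.2.** *Each problem below is complete for the indicated class. The last two rows concern promise problems.*

| | narrow VQCs | arbitrary VQCs |
|---|---|---|
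| RVVQC | $\forall\mathbb R$ | $\forall\mathbb R^\Sigma$ |
| Fine-RVVQC | $\mathsf{coNP}$ | $\mathsf{coNP}^{\mathsf{PP}}$ |
| Coarse-RVVQC | $\mathsf{coNP}$ | $\mathsf{coQCMA}$ |

*For every fixed $\epsilon$, and in the last row for every fixed $\gamma$, hardness holds on instances with the following properties.*

1. *The VQC has one qubit (left column) or is angle-encoded (right column).*
2. *All weights are multiples of $\pi/4$, one qubit is observed, $b=0$, $\sigma=0$ and $\mu(0)>0$.*
3. *Either $\mu>0$ on all of $\mathbb R^n$, or $\mu(x)<0$ for some $x$ with $\|x\|_\infty\le\epsilon$.*

Definition 3.1 matches the verification routine of [1, §9]. The definition in [1, §7.3] asks for robustness around every centre, which means that the class is constant. By properties 2 and 3, our lower bounds apply to both definitions, under any rule for breaking ties. Property 3 also shows that the largest tolerated radius is hard to approximate within any factor, since it is either at most $\epsilon$ or infinite.

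The proof occupies Sections 4–7. In the lower bounds we may assume that $\epsilon$ is finite, by property 3.

## 4 Deciding Robustness

### 4.1 Real Perturbations

Rational angles give transcendental gate entries, but all these entries are algebraic over $\mathbb Q(e^\iota)$. We first describe $e^\iota$ to doubly exponential accuracy by a short formula, using the method of Brent and Newman [9, 10]. Complex variables stand for pairs of real variables.

**Lemma 4.1.** *For all sufficiently large $r$, one can construct in time polynomial in $r$ a summation-free existential formula $A_r(z)$ that holds for $z=e^\iota$ and implies $|z-e^\iota|\le2^{-2^r}$.*

*Proof.* Define $h=2^{-2^{r+1}}$ by repeated squaring. For $\Re\zeta\ge\frac12$ and $|\zeta|\le2$, run the iteration of (F5) with $k=h^3\zeta$. Put
$$d_j=\frac{a_j-b_j}{a_j+b_j},\qquad w_j=\frac{\sqrt{a_j}-\sqrt{b_j}}{\sqrt{a_j}+\sqrt{b_j}}.$$
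The iterates stay in the right half-plane, so $|w_j|<1$. We have $d_{j+1}=w_j^2$ and $d_j=2w_j/(1+w_j^2)$. Thus $|d_j|\ge2|w_j|/(1+|w_j|^2)$, which gives
$$|d_{j+1}|\le|d_j|^2,\qquad 1-|d_j|\le(1-|d_{j+1}|)^2.$$

Initially $1-|d_0|\ge\Re k/2\ge h^4$. The second inequality gives $|d_{r+3}|\le\frac12$, and the first then gives $|d_J|\le h^4$ for $J=2r+6$. Since $a_{j+1}=a_j/(1+d_j)$, it follows that $1/a_J=(1+O(h^4))/M(k)$. By (F5),
$$\Lambda(\zeta):=-\Im(1/a_J)=\tfrac2\pi\arg\zeta+O(h^3).$$

The function $\Lambda$ uses $O(r)$ arithmetic operations and principal square roots, so it has a short existential definition. Let $A_r(z)$ say
$$|z|=1,\qquad\Re z\ge\tfrac12,\qquad|h\Lambda(z)-\Lambda(1+\iota h)|\le h^2.$$
The last difference equals $\frac{2h}\pi(\arg z-1)+O(h^3)$. As $\cos1>\frac12$, for large $r$ the formula holds at $e^\iota$, and it forces $|\arg z-1|\le2h\le2^{-2^r}$. ∎

**Proposition 4.2.** *RVVQC is in $\forall\mathbb R^\Sigma$, and hence in $\mathsf{PSPACE}$. For narrow VQCs it is in $\forall\mathbb R$.*

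*Proof.* By periodicity we may replace $\epsilon$ by $\min(\epsilon,4)$. We build an existential formula $\psi(c)$ such that $\psi(\cos1)$ holds exactly when the instance is not robust, and then remove the constant $\cos 1$.

*Constants.* Let $N$ be a common denominator of the halves of the rational parts of all angles in the instance, including $\epsilon$. Introduce $z$ and $\omega$ with
$$|z|=1,\quad\Re z=c,\quad\Im z>0,\quad\omega^N=z,\quad|\omega-1|\le2/N.$$
Powers are written by repeated squaring. For $c=\cos1$ the only solution is $\omega=e^{\iota/N}$, because every other root is at distance at least $\frac2\pi(2\pi-1)/N$ from $1$. For each angle $\theta$ in the instance, $e^{\iota\theta/2}$ is a power of $\omega$ times a power of the algebraic number $e^{\iota\pi/8}$, so it is definable.

*Inputs.* Write $e^{\iota x_i/2}=e^{\iota\sigma_i/2}\xi_i$, with $|\xi_i|=1$ and $\Re\xi_i\ge\cos(\epsilon/2)$. This parametrizes the ball. Introduce a competing label $b'\ne b$ by variables constrained to $\{0,1\}$.

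*Execution.* Regard a state of $w$ qubits as a real vector indexed by $\{0,1\}^{w+1}$. The entry $G_j(e',e)$ of the $j$th gate is a term of size $O(w)$ in the bits of $e',e$ and the variables above. With $s$ gates, the coordinate $e_s$ of the final state is
$$\sum_{e_1}\cdots\sum_{e_{s-1}}\ \prod_{j=1}^sG_j(e_j,e_{j-1}),\qquad e_0=0.$$
Squaring, multiplying by the indicator of a label, and summing gives polynomial-size terms for $p_b$ and $p_{b'}$. The formula $\psi$ asserts $p_{b'}\ge p_b$. For a narrow VQC we instead introduce one variable per coordinate per step, and no summation is needed.

*Removing $\cos1$.* Apply (F3) to $\psi$, and let $P$ be one of the resulting nonzero polynomials, of degree $d$. Applying (F4) to $(2z)^dP((z+z^{-1})/2)$ gives $|P(\cos1)|\ge2^{-2^{\mathrm{poly}}}$. Also $|P'|\le2^{2^{\mathrm{poly}}}$ on $[-1,1]$. Hence, for some $r$ bounded by a fixed polynomial in the input size, the truth value of $\psi(c)$ is constant on $|c-\cos1|\le2^{-2^r}$. The instance is therefore not robust exactly when $\exists z\,(A_r(z)\wedge\psi(\Re z))$ is true. ∎

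### 4.2 Promised Margins

**Proposition 4.3.** *The upper bounds in the last two rows of Theorem 3.2 hold.*

*Proof.* With $s$ gates, $\mu$ is periodic and $s$-Lipschitz for the maximum norm. If $\mu^*\le-\gamma$, truncating an optimal perturbation towards zero gives a dyadic vector $\xi$, with $O(\log(2s/\gamma))$ bits per coordinate, such that $\|\xi\|_\infty\le\epsilon$ and $\mu(\sigma+\xi)\le-\gamma/2$.

A witness of non-robustness consists of $\xi$ and a label $b'\ne b$. It is checked by estimating $p_b-p_{b'}$ at $\sigma+\xi$ within $\gamma/4$. For a narrow VQC this takes polynomial time by direct simulation. In general, round the gate entries to polynomially many bits and evaluate the path sum above with a $\#\mathsf P$ oracle. In the coarse problem, a quantum verifier uses $O(\gamma^{-2})$ runs of the circuit. ∎

## 5 A Normal Form with a Gap

Our circuits will compare sums of squares only up to constant factors. The next lemma makes this sufficient. Its use of repeated squaring follows the treatment of bounded and open conditions by Schaefer and Štefankovič [11].

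For terms $f_1,\dots,f_m$ in $y_1,\dots,y_n$, put $\eta(y)=\max_j|f_j(y)|$. Call $y$ *safe* if $|y_n|<16\,\eta(y)$.

**Lemma 5.1.** *Fix $\tau=2^{-k}$ with $k\ge1$. From an existential sentence $\Phi$ one can compute in polynomial time terms $f_1,\dots,f_m$ such that:*

* *(a) if $\Phi$ is true, some $y\in[-\tau,\tau]^n$ has $\eta(y)=0$ and $y_n\ne0$;*
* *(b) if $\Phi$ is false, every $y\in[-1,1]^n$ is safe;*
* *(c) the points $(0,\dots,0)$ and $(1,\dots,1)$ are safe.*

*If $\Phi$ has no summation, the same holds with $[-1,1]^n$ in (a) and with every $f_j$ of one of the forms*
$$y_a-\kappa\quad(\kappa\in\{-1,0,\tfrac12,1\}),\qquad y_a-y_by_c,\qquad y_a-\tfrac12(y_b+y_c).\tag{1}$$

*Proof.* *One equation.* Eliminate negations, so that all atoms have the form $t=0$ or $t>0$. Give each subformula a variable $v$ and an equation:

* $v=t$ for the atom $t=0$;
* $v=tu^2-1$, with $u$ fresh, for the atom $t>0$;
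* $v=v_1v_2$ for a disjunction, and $v=v_1^2+v_2^2$ for a conjunction.

Require $v=0$ at the root. The sum $g$ of the squared residuals has a real zero exactly when $\Phi$ is true. By (F1), it then has one bounded by $2^{2^p}$, where $p$ is polynomial in $|\Phi|$.

*Scaling.* At each addition in $g$, multiply the summand of smaller formal degree by a power of a new variable $z$. This gives a polynomial-size term $\tilde g$ with $\tilde g(y,z)=z^dg(y/z)$ for $z\ne0$. Consider the system
$$z_0=\tau,\qquad z_{i+1}=z_i^2\quad(0\le i\le p),\qquad\tilde g(y,z_{p+1})=0.$$
If $\Phi$ is false, it has no real solution. If $\Phi$ is true, it has a solution with all coordinates in $[-\tau,\tau]$, since $\tau^{2^{p+1}}2^{2^p}\le\tau$.

In the summation-free case, take $\tau=\frac12$ and rewrite this system in the forms (1). Give each subterm $t$ a variable with value $2^{-e(t)}t$. Leaves have exponent zero, and exponents add in a product. For a sum, equalize the two exponents by repeated averaging with $0$, and then average the two variables. Require the variable of each residual to be $0$. Exponents are bounded by the sizes of the subterms, and all values remain in $[-1,1]$.

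*The gap.* By (F2) we can choose a polynomially bounded $r$ such that, if $\Phi$ is false, some residual exceeds $2^{-2^r}$ in absolute value at every point of the cube. The terms $f_j$ are these residuals together with
$$u_0-\tau,\qquad u_{i+1}-u_i^2\quad(0\le i<r),$$
where the $u_i$ are new variables and $y_n=u_r$. Property (a) is clear, and (c) follows from the term $u_0-\tau$.

For (b), a point with $\eta>\frac1{16}$ is safe, so assume $\eta\le\frac1{16}$. The errors $d_i=|u_i-\tau^{2^i}|$ satisfy
$$d_0\le\eta,\qquad d_{i+1}\le\eta+d_i(2\tau^{2^i}+d_i).$$
Thus $d_1\le3\eta$. For $i\ge1$, the bound $d_i\le4\eta$ implies $d_{i+1}\le\eta+4\eta(\frac12+\frac14)=4\eta$. Hence $|u_r|\le2^{-2^r}+4\eta<5\eta$. ∎

## 6 On the Hardness of Angle-Encoded VQCs

In this section and the next, one qubit is observed and the label is $0$, so $\mu=p_0-p_1$.

### 6.1 Realizing Terms

An *admissible term* is a term whose real variables have been replaced by functions $\cos x_i$ or $\sin x_i$, in such a way that no feature occurs in both factors of any product.

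**Lemma 6.1.** *From an admissible term $t$ of size $s$ one can construct in polynomial time an angle-encoded VQC, with weights in $\frac\pi4\mathbb Z$, and an integer $0\le\nu\le s$ such that $\mu(x)=2^{-\nu}t(x)$.*

*Proof.* Measuring $\mathtt{Ry}[x_i]|0\rangle$ in the Pauli $Z$ or $X$ basis gives a sign with mean $\cos x_i$ or $\sin x_i$, respectively. We define recursively a random sign with mean $2^{-\nu(t)}t$.

* For a trigonometric leaf, make that measurement. For a constant or a summation variable, use two fair coins. In both cases $\nu=0$.
* For $t_1t_2$, multiply the two signs and put $\nu=\nu(t_1)+\nu(t_2)$. Given the enclosing summation variables, the two signs are independent, since they use different qubits and coins.
* For $\sum_et_1$, choose $e$ by a fair coin and put $\nu=\nu(t_1)+1$.
* For $t_1+t_2$, put $\nu=1+\max_j\nu(t_j)$ and choose $j$ by a fair coin. With probability $2^{\nu(t_j)+1-\nu}$ return the sign for $t_j$, and otherwise return a fair sign.

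Each node is visited at most once, and the coins alone determine which leaves are visited. The lowest common ancestor of two visited leaves is a product, so each qubit is measured at most once.

To obtain a circuit, prepare the coins with $\mathtt H$ gates. Compute reversibly which qubits need the $X$ basis, and apply controlled-$\mathtt H$ gates to them. Then compute the sign reversibly into the observed qubit, writing $0$ for $+1$. ∎

To use a variable several times we need a *copy gadget*. Start with features $x_1,\dots,x_n$ and put $y_i=\sin x_i$. A *copy* $f'$ of a term $f(y)$ replaces each occurrence of a variable $y_i$ by $\sin x_a$, where $x_a$ is a fresh feature. We record $i(a)=i$. Copies are admissible, and so is the penalty
$$D=\sum_a\bigl(2-2\cos x_a\cos x_{i(a)}-2\sin x_a\sin x_{i(a)}\bigr)=\sum_a|e^{\iota x_a}-e^{\iota x_{i(a)}}|^2,$$
where $a$ ranges over all fresh features. If the copied terms have size at most $s$ and $L=4^s$, then
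$$|f'-f(y)|\le L\sqrt D.\tag{2}$$
Call an input *consistent* if $x_a=x_{i(a)}$ for all $a$. On such an input $D=0$.

### 6.2 Real Perturbations

**Proposition 6.2.** *RVVQC is $\forall\mathbb R^\Sigma$-hard for angle-encoded VQCs, with the restrictions of Theorem 3.2.*

*Proof.* Apply Lemma 5.1 to a sentence $\Phi$, with $2\tau\le\epsilon$. Take two copies $f_j',f_j''$ of each $f_j$ and one copy $y_n'$ of $y_n$. Apply Lemma 6.1 to the admissible term
$$t=2^{10}\sum_{j=1}^mf_j'f_j''-y_ny_n'+(3\cdot2^{10}mL^2+1)\,D.$$
We show that $\Phi$ is true if and only if the VQC is not robust.

($\Rightarrow$) Take $y$ from Lemma 5.1(a) and the consistent input with $x_i=\arcsin y_i$. It has norm at most $2\tau\le\epsilon$, and $t=-y_n^2<0$.

($\Leftarrow$) By (2), at every input
$$f_j'f_j''\ge f_j^2-2|f_j|L\sqrt D-L^2D\ge\tfrac12f_j^2-3L^2D.$$
Also $y_ny_n'\le y_n^2+|y_n|\sqrt D\le2y_n^2+D$. Therefore
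$$t\ge2\bigl(256\,\eta(y)^2-y_n^2\bigr),$$
which is positive whenever $y$ is safe. Hence $t(0)>0$ in all cases, and $t>0$ everywhere if $\Phi$ is false. ∎

### 6.3 Promised Margins

Fix a rational $h$ with $0<h\le\min(1,\epsilon)$.

**Proposition 6.3.** *Fine-RVVQC is $\mathsf{coNP}^{\mathsf{PP}}$-hard for angle-encoded VQCs, with the restrictions of Theorem 3.2. In the non-robust case, $\mu\le-\gamma$ at a point with all coordinates in $\{0,h\}$.*

*Proof.* The $\mathsf{NP}^{\mathsf{PP}}$-complete problem E-MAJSAT [12] asks, for a Boolean formula $\varphi(a,e)$, whether some $a\in\{0,1\}^n$ satisfies it for more than half of all $e\in\{0,1\}^\ell$. We may assume $\ell\ge1$. By conjoining a fresh existential variable, we may also assume that $\varphi(0,e)$ is always false.

Let $\hat\varphi$ be the term obtained by writing negation as $1-u$ and conjunction as a product. Put
$$G(v)=2^\ell+1-2\sum_e\hat\varphi(v,e).$$
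At a Boolean point $a$, we have $G(a)\le-1$ if $a$ is a solution and $G(a)\ge1$ otherwise.

Fix an integer $B\ge1+1/\sin h$, and an integer $M\le2^{\mathrm{poly}}$ such that $G$ is $M$-Lipschitz on $[-B,B]^n$. Put
$$g_0(v)=G(v)+4M^2\sum_iv_i^2(v_i-1)^2.$$
For $v\in[-B,B]^n$, let $a$ be obtained by rounding each coordinate to the nearer of $0$ and $1$, and let $\delta=\|v-a\|_\infty$. Some $i$ has $|v_i(v_i-1)|\ge\delta/2$, so
$$g_0(v)\ge G(a)-M\delta+M^2\delta^2\ge G(a)-\tfrac14.$$

Choose a dyadic $\lambda\in(0,B]$ so close to $1/\sin h$ that $|g_0((\lambda\sin h)\,a)-G(a)|\le\frac12$ for all Boolean $a$. Polynomially many bits suffice, because $g_0$ is $2^{\mathrm{poly}}$-Lipschitz on $[-B,B]^n$. Put $g(y)=g_0(\lambda y)$ and $t=g'+L^2D$, where $g'$ is a copy of $g$. By (2), $t\ge g(y)-\frac14$.

If there is no solution, then $t\ge\frac12$ everywhere. If $a$ is a solution, then $t\le-\frac12$ at the consistent input with $x_i=ha_i$. In both cases $t(0)=G(0)\ge1$. Apply Lemma 6.1 and take $\gamma=2^{-\nu-1}$. ∎

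This also strengthens the theorem of [1] in its own finite-precision setting.

**Corollary 6.4.** *Restrict the features to any fixed number format containing $0$ and $h$. Robustness of angle-encoded VQCs remains $\mathsf{coNP}^{\mathsf{PP}}$-hard, even with dyadic rational weights. It therefore lies outside the polynomial hierarchy unless that hierarchy collapses.*

*Proof.* The counterexamples in Proposition 6.3 belong to the format. Rounding the weights to polynomially many bits changes $\mu$ by at most $\gamma/2$. The last claim follows from Toda's theorem $\mathsf{PH}\subseteq\mathsf P^{\mathsf{PP}}$ [13]. ∎

**Proposition 6.5.** *Coarse-RVVQC is $\mathsf{coQCMA}$-hard for angle-encoded VQCs, with the restrictions of Theorem 3.2.*

*Proof.* Take a QCMA verifier over $\mathtt H,\mathtt T,\mathtt{CX}$ with error at most $\delta=(1-\gamma)/4$, and let outcome $1$ mean acceptance. Add a witness bit that must equal $1$, so that the zero witness is always rejected.

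For each of the $n$ witness bits, use a block of $R$ encoded qubits and compute their OR reversibly into the witness register. The encoded qubits are not touched again. So on every input the verifier receives a probabilistic mixture of classical witnesses. On a no-instance this gives $\mu\ge1-2\delta\ge\gamma$ everywhere.

On a yes-instance, give each block the angle $0$ or $h$ according to a good witness. That witness is produced except with probability at most $n\cos^{2R}(h/2)$, which is at most $\delta$ for some $R=O(\log(2n))$. At this input $\mu\le-1+4\delta=-\gamma$. Finally, $\mu(0)=1$. ∎

## 7 On the Hardness of One-Qubit VQCs

A single qubit has no workspace, so the computation must take place inside its rotation group.

Let $X(\theta),Y(\theta),Z(\theta)\in SO(3)$ be the rotations about the coordinate vectors $e_1,e_2,e_3$. A *word* is a product of such rotations, each by an angle $\pm x_i$ or a multiple of $\pi/4$. Words are closed under products and inverses. Negated features are available in a VQC because $Z(-x)=X(\pi)Z(x)X(\pi)$, and similarly for the other axes. Through the action on the Bloch sphere, a word $W$ is thus a one-qubit VQC with
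$$\mu(x)=W(x)_{33}.$$

Constant words include all rotations of the cube. By the Solovay–Kitaev theorem [14], they approximate a given rotation within $\delta$ in length and time $\mathrm{polylog}(1/\delta)$. For $g\in SO(3)$ we write $|g|=\|g-I\|\le2$, using the operator norm.

It suffices to find counterexamples anywhere in $\mathbb R^n$. Indeed, repeating each encoding gate $N=\lceil\pi/\epsilon\rceil$ times replaces $\mu(x)$ by $\mu(Nx)$, and the ball then contains a full period.

### 7.1 A Sum-of-Squares Gadget

**Lemma 7.1.** *From words $W_0,\dots,W_m$ one can construct in polynomial time a word $V$ with the following property. Put $S=\sum_{j\ge1}|W_j|^2$. At every input, $V_{33}>0$ if $S>2|W_0|^2$, and $V_{33}<0$ if $S=0<|W_0|$.*

*Proof.* For $u\in\mathbb R^3$, let $\hat u$ be the matrix of $v\mapsto u\times v$. Recall that $g\hat ug^{-1}=\widehat{gu}$. With $s=\exp\hat u$, define
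$$C(u,g)=(sgs^{-1}g^{-1})(sg^{-1}s^{-1}g),\qquad Q_g=2I-g-g^T.$$
The matrix $Q_g$ is $|g|^2$ times the projection onto the plane perpendicular to the axis of $g$. So $\|Q_g\|=|g|^2$ and $\operatorname{tr}Q_g=2|g|^2$. We claim that, uniformly for $\|u\|\le1$ and all $g\in SO(3)$,
$$C(u,g)=I+\widehat{Q_gu}+O(\|u\|^2|g|^2).\tag{3}$$

Write $g=\exp\hat v$ with $\|v\|\le\pi$, and let $R(u,v)=C(u,g)-I-\widehat{Q_gu}$. This function is smooth. The part of $C$ that is linear in $u$ is $2\hat u-\widehat{gu}-\widehat{g^{-1}u}$. Hence $R$ and $\partial_uR$ vanish at $u=0$, for every $v$.

At $v=0$ we have $C=I$, and the part of $C$ that is linear in $v$ is
$$(s\hat vs^{-1}-\hat v)+(-s\hat vs^{-1}+\hat v)=0.$$
Since $Q_g=O(\|v\|^2)$, both $R$ and $\partial_vR$ vanish at $v=0$, for every $u$. The same is then true with $\partial_u^2R$ in place of $R$. Taylor's formula, first in $u$ and then in $v$, gives $R=O(\|u\|^2\|v\|^2)$. As $\|v\|\le\frac\pi2|g|$, this proves (3).

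Let $\delta=c/(m+1)$, where $c>0$ is a small absolute rational constant. For $k=1,2,3$, choose a constant word $\exp\hat u_k$ with $\|u_k-\delta e_k\|\le\delta^2$, and a rotation $A_k$ of the cube with $A_ke_k=e_3$. Define
$$N(g)=\prod_{k=1}^3A_k\,C(u_k,g)\,A_k^{-1}.$$
The $(2,1)$ entry of $A_k\hat wA_k^{-1}$ is $w_k$. By (3), therefore, $N(g)=I+E$ with
$$\|E\|=O(\delta|g|^2),\qquad E_{21}=\delta\operatorname{tr}Q_g+O(\delta^2|g|^2)=2\delta|g|^2+O(\delta^2|g|^2).$$
Moreover $N(g)^{-1}=I-E+O(\delta^2|g|^2)$.

Let $P=N(W_0)^{-1}N(W_1)\cdots N(W_m)$ and $T=S+|W_0|^2\le4(m+1)$. In the expansion of $P$, the products of two or more non-identity terms contribute $O(\delta^2T^2)$, since $\delta T\le4c$. Hence
$$P_{21}=2\delta\bigl(S-|W_0|^2+O(cT)\bigr).$$
Choose $c$ so that the error in parentheses is at most $T/3$. Then $P_{21}$ has the required signs. Multiplying $P$ on both sides by rotations of the cube gives a word $V$ with $V_{33}=P_{21}$. ∎

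The error in this lemma is proportional to $T$. This allows a word of polynomial length to compare quantities that are doubly exponentially small.

### 7.2 Real Perturbations

**Proposition 7.2.** *RVVQC is $\forall\mathbb R$-hard for one-qubit VQCs, with the restrictions of Theorem 3.2.*

*Proof.* Given a summation-free sentence $\Phi$, take the terms (1) from Lemma 5.1 and put $y_a=\cos x_a$. For words $g$ and $h$, define the *equality gadget*
$$\mathrm{Eq}(g,h)=g^{-1}Z(\phi)\,h\,Z(\psi),$$
where $\phi$ and $\psi$ are fresh features. Multiplication by $Z$-rotations preserves the $(3,3)$ entry, so $|g_{33}-h_{33}|\le|\mathrm{Eq}(g,h)|$. Conversely, every rotation $g$ has an Euler decomposition $Z(\cdot)X(\arccos g_{33})Z(\cdot)$. So if $g_{33}=h_{33}$, some choice of $\phi,\psi$ gives $\mathrm{Eq}(g,h)=I$.

We have $X(\alpha)_{33}=\cos\alpha$ and
$$(X(\alpha)Y(\beta))_{33}=\cos\alpha\cos\beta=\tfrac12\bigl(\cos(\alpha+\beta)+\cos(\alpha-\beta)\bigr).$$
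Associate words with the terms as follows.

* For $y_a-\kappa$, use $\mathrm{Eq}(X(x_a),h_\kappa)$, where $h_{-1}=X(\pi)$, $h_0=X(\frac\pi2)$, $h_{1/2}=X(\frac\pi4)Y(\frac\pi4)$ and $h_1=I$.
* For $y_a-y_by_c$, use $\mathrm{Eq}(X(x_a),X(x_b)Y(x_c))$.
* For $y_a-\frac12(y_b+y_c)$, take fresh features $\alpha,\beta$ and use the three words $\mathrm{Eq}(X(x_a),X(\alpha)Y(\beta))$, $Z(x_b-\alpha-\beta)$ and $Z(x_c-\alpha+\beta)$.

Let $S_0$ be the sum of $|W|^2$ over all these words. Since $|\cos\theta-\cos\theta'|\le|Z(\theta-\theta')|$, every input satisfies $\eta(y)\le2\sqrt{S_0}$. If $\eta(y)=0$, the fresh features can be chosen so that $S_0=0$.

Apply Lemma 7.1 with each of these words listed $2^{13}$ times and with $W_0=Z(2x_n+\pi)$. Then $S=2^{13}S_0$ and $|W_0|=2|y_n|$. We show that $\Phi$ is true if and only if the VQC is not robust.

($\Rightarrow$) Lemma 5.1(a) gives an input with $S=0<|W_0|$, and there $\mu<0$.

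($\Leftarrow$) If $y$ is safe, then $2|W_0|^2=8y_n^2<2^{11}\eta(y)^2\le S$, so $\mu>0$. This holds at every input if $\Phi$ is false. It always holds at $x=0$, where $y=(1,\dots,1)$. ∎

### 7.3 Promised Margins

The next proof uses Barrington's commutator construction [15], which was carried over to one qubit with Boolean inputs in [16]. The additional task here is to control every real input.

**Proposition 7.3.** *Coarse-RVVQC, and hence Fine-RVVQC, is $\mathsf{coNP}$-hard for one-qubit VQCs, with the restrictions of Theorem 3.2.*

*Proof.* Let $I$ represent false and $\rho=Z(\pi)$ represent true. Put $A=Y(\frac\pi2)$ and $B=Z(\frac\pi4)A$. Then $A\rho A^{-1}=X(\pi)$ and $B\rho B^{-1}$ are half-turns about horizontal axes at angle $\pi/4$. Their product is $Z(\pm\frac\pi2)$, so their commutator is $\rho$. The words
$$\mathrm{And}(g,h)=[AgA^{-1},BhB^{-1}],\qquad\mathrm{Or}(g,h)=gh\,\mathrm{And}(g,h)$$
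therefore compute conjunction and disjunction on $\{I,\rho\}$. For arbitrary rotations,
$$|\mathrm{And}(g,h)|\le2|g||h|\le4\min(|g|,|h|),\qquad|\mathrm{Or}(g,h)|\le6\max(|g|,|h|).\tag{4}$$
Let $K(g)=\mathrm{And}(g,g)$. Its $r$th iterate $K^r$ has length $O(4^r)$ and fixes $I$ and $\rho$. By (4), $|g|<\frac14$ implies $|K^r(g)|\le2^{-2^r}$.

*Literals.* There is a constant $M$ such that, for every real $x$, some integer $1\le k\le M$ satisfies
$$|Z(kx+\pi)|<\tfrac14\quad\text{or}\quad|Z(k(x-\pi)+\pi)|<\tfrac14.\tag{5}$$
Indeed, if $x/2\pi$ is irrational or has even reduced denominator, some positive multiple of $x$ is arbitrarily close to $\pi$ modulo $2\pi$. If it has odd denominator $k$, then $k(x-\pi)\equiv\pi$. The conditions are open, so compactness of the circle gives $M$.

Let $T(x)$ be an $\mathrm{And}$-tree on the words $K^r(Z(kx+\pi))$ for $1\le k\le M$. Represent the $i$th Boolean variable by $T(x_i)$ and its negation by $T(x_i-\pi)$. We have $T(0)=\rho$ and $T(\pm\pi)=I$. By (4) and (5), for every real $x_i$ at least one of the two literal words $g$ has $|g|\le4^M2^{-2^r}$.

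*Formula.* Given a CNF formula, add a clause consisting of the negation of a fresh variable. Arrange the result as a balanced tree of logarithmic depth $d$, and translate it into a word $W$. Put $V=AWA^{-1}$.

The input $x=0$ makes all variables true and violates the added clause, so $\mu(0)=1$. A satisfying assignment gives $x\in\{0,\pi\}^n$ with $V=X(\pi)$, and hence $\mu=-1$.

Suppose the formula is unsatisfiable, and let $x$ be any real input. For each variable, choose a literal whose word obeys the bound above and declare it false. The resulting assignment falsifies the formula. By induction and (4), every false subformula of height $j$ has a word $g$ with $|g|\le6^j4^M2^{-2^r}$. Thus $\mu(x)\ge1-6^d4^M2^{-2^r}$. This is at least $\gamma$ for some $r$ with $2^r=O(d)$, and then $V$ has polynomial length. ∎

This completes the proof of Theorem 3.2.

## 8 Recovering Tractability

Section 6 encodes each feature once but uses many qubits. Section 7 uses one qubit but repeats features. If neither resource is available, the coarse problem becomes easy. The PV model verified in [1], which loads sixteen features once each on four qubits, has this form.

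**Proposition 8.1.** *For every fixed $w$, Coarse-RVVQC is solvable in polynomial time for VQCs on $w$ qubits in which each feature occurs at most once.*

*Proof.* Assume $\epsilon\le4$. Let the VQC have $s$ gates, and put $\delta=\gamma/(10s)$. Let $R_j$ be the set of states reachable after $j$ gates. Since no feature is repeated, $R_{j+1}$ is obtained by applying the next gate, with every allowed angle, to every state of $R_j$.

We maintain a set of lattice points within Hausdorff distance $j\delta$ of $R_j$. To update it, apply the next gate for each angle in a $\delta$-dense grid of its allowed range, round each result to a lattice point within distance $\delta/2$, and remove duplicates. With a lattice of mesh $\Theta(\delta)$, the set has $O(1/\delta)^{2^{w+1}}$ elements.

The margin is a minimum of quadratic forms of norm at most one in the state. Its minimum over the final set is therefore within $\gamma/2$ of $\mu^*$, which decides the instance. ∎

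## 9 Related Work

*Verification of quantum classifiers.* The closest result is the NP-hardness theorem of Assolini et al. [1], whose language and problem we use. Guan, Fang and Ying [17] perturb the input quantum state rather than the classical features, which leads to semidefinite programs for mixed states. We know of no earlier completeness result for RVVQC, and of no earlier hardness result for it on a bounded number of qubits.

*Complexity of variational algorithms.* Bittel and Kliesch [18] prove that training is NP-hard, even on logarithmically many qubits. Koh, Mundo, Sakos and Varvitsiotis [19] prove NP-hardness of finding a local minimum. If features are read as trainable parameters, Theorem 3.2 with $\epsilon=\infty$ shows that deciding whether the global minimum is at most zero is $\exists\mathbb R^\Sigma$-complete, and $\exists\mathbb R$-complete on one qubit with shared parameters.

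Bittel, Gharibian and Kliesch [20] prove QCMA-hardness of minimizing circuit depth. Propositions 6.3 and 6.5 are robustness counterparts of the equality between $\mathsf{NP}^{\mathsf{PP}}$ and QCMA with an exponentially small gap [21, 22], and of the definition of QCMA. What they add is soundness on all real inputs with a single encoding layer and an arbitrary fixed radius.

*Computation over the reals.* The class $\exists\mathbb R^\Sigma$ comes from probabilistic reasoning [3]. Eliminating a transcendental constant by combining fast approximation with a transcendence measure is an idea of Allender, Bürgisser, Kjeldgaard-Pedersen and Miltersen [23]. Encoding polynomial equations by relations between rotations is in the spirit of the universality theorems of Kapovich and Millson [24]. Lemma 7.1 turns such a system of relations into the sign of one matrix entry. By the recent inclusion of $\exists\mathbb R$ in the counting hierarchy [25, 26], narrow RVVQC lies in that hierarchy.

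## 10 Conclusion

Robustness verification of VQCs is $\forall\mathbb R^\Sigma$-complete, and its difficulty has two separate sources. Exact comparison over continuous inputs gives the hardness of the theory of the reals, already on one qubit. Width gives the hardness of counting, already for inputs in a fixed number format. A large margin removes both effects but leaves a hard search problem.

*Future Directions.* The lower bounds in the first row of Theorem 3.2 use exact multiples of $\pi/4$ and doubly exponentially small margins. We do not know whether they hold when all weights are rational. The complexity of the circuits of Section 8 without a promised margin also remains open.
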